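# Fully Corrective Kernel Herding and Optimal Positive-Weight Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully corrective kernel herding builds a quadrature rule one node at a time and re-optimizes nonnegative weights after each step. It has been seen to converge quickly since 2012, but its guarantee in infinite-dimensional spaces has remained the Monte Carlo rate $n^{-1/2}$. We show that it attains the optimal rate $n^{-s/d}$ in Sobolev spaces of order $s>d/2$, in every dimension $d$ and for every doubling target. The result covers periodic Sobolev and Matérn kernels of all real orders, and Sobolev kernels of integer order on convex bodies. The proof treats the algorithm as an exchange method for a semi-infinite program and counts iterations by packing, as Zhang, Peng, Yang and Zhang did for constrained reinforcement learning. The new ingredient is a maximum principle that improves the packing radius. The rate survives when the inner maximization is replaced by random search. We also obtain the rate $n^{-s/(2d)-1/4}$ for any kernel equivalent to a Sobolev kernel on a convex body, and a stretched-exponential rate for the Gaussian kernel.

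## 1 Introduction

Kernel herding [6] summarizes a distribution by a few points that are close to it in maximum mean discrepancy (MMD). Its fully corrective version [2] projects the target onto the convex hull of the points chosen so far. The output is a probability measure, which matters in applications such as particle filtering [14].

The theory of this algorithm lags far behind its performance. Bach, Lacoste-Julien and Obozinski [2] found it to be the best method in their experiments on Sobolev spaces. They also showed that the interior-point condition behind the known fast rates fails for continuous kernels with infinite-dimensional feature spaces. This left the bound $O(n^{-1/2})$, which independent sampling already achieves. To our knowledge, it has remained open whether fully corrective herding benefits fully from the smoothness of the kernel [18, 19].

We answer this question with an idea from Zhang, Peng, Yang and Zhang [22]. To solve a Markov decision process with a continuum of constraints, they repeatedly add an almost most violated constraint. Earlier constraints remain satisfied, and the violation is Lipschitz in the index. The chosen indices therefore form a packing, whose size bounds the number of iterations.

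Fully corrective herding is an exchange method of the same kind. Applied directly, however, the packing argument gives at best $n^{-1/d}$, regardless of smoothness. We prove that the violation function is much more regular than a generic function of the same norm. If its maximum is $g$, then its minimum is at least $-Cg$. For a target with density bounded above and below, it also needs a distance of order $g^{1/(2s)}$ to fall from $g$ to zero. Packing at this radius gives the optimal rate.

For the two families of Sobolev kernels in Section 3, we obtain three results.

- The MMD after $n$ steps is $O(n^{-s/d})$ for every doubling target, with no logarithmic loss.
- The same rate holds with probability $1-\delta$ if step $n$ examines only $O(n\log(2n/\delta))$ random candidates.
- If the density is bounded above and below, no $n$-point rule has a better rate. In this case the nodes are quasi-uniform and every weight is $O(1/n)$.

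We also treat Euclidean Matérn kernels restricted to a convex body, and the Gaussian kernel. For these our rates beat $n^{-1/2}$, but we do not prove that they are sharp.

## 2 Related work

Bach et al. [2] identified herding with the Frank–Wolfe method. Fast rates in finite-dimensional spaces appear in [2, 5, 6]. In infinite dimensions, the analyses of weighted variants in [16, 19] give the Monte Carlo rate. Closest to our question, Tsuji and Tanaka [18, Section 4.1] bound the error of fully corrective weights on a *given* set of nodes. They note that an analysis of the nodes chosen by the algorithm is missing. For equal weights on the circle, Denktaş [7] recently proved logarithmic growth of the Bernoulli energy. This concerns $d=s=1$ with the uniform target.

More is known when weights may be negative, as in sequential Bayesian quadrature [13]. The update is then an orthogonal projection onto a linear span. Rates for such greedy methods were developed in [17, 20], and optimal convergence of sequential Bayesian quadrature was obtained in [23]. These arguments rely on orthogonality to the span, which projection onto a convex hull does not provide.

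Accurate positive-weight rules can also be constructed by other means. They exist on well-spread nodes [4, 15], and they can be obtained by subsampling with spectral information [11]; see also [10]. Our contribution is that the standard greedy algorithm finds optimal rules without modification.

The packing argument of [22] extends that of Hu [12] to inexact inner maximization, including random search. We use both parts of it. The equivalence between exchange and fully corrective conditional gradient methods is known [8]. Our maximum principle is proved by testing an equation against a weighted copy of its solution, which is the classical method of Caccioppoli and Gårding. Local energy estimates have also been used to study kernel interpolation [9].

## 3 The Quadrature Model

Let $X$ be the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or a convex body in $\mathbb R^d$, meaning a compact convex set with nonempty interior. Write $|x-y|$ for the distance and $B(x,r)$ for the closed ball in $X$. Let $k$ be a continuous kernel on $X$ with reproducing kernel Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle)$.

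For a measure $q$, put $\mu_q=\int k(x,\cdot)\,dq(x)$. Given a target probability measure $p$, we seek a probability measure $q$ on $n$ nodes with small
$$
\mathrm{MMD}(p,q)=\|\mu_p-\mu_q\|_{\mathcal H}=\sup_{\|h\|_{\mathcal H}\le1}\int h\,d(p-q).
$$

Our main results concern the following kernels.

**Example 1 (Periodic Sobolev kernels).** Let $X=\mathbb T^d$ and let $s>d/2$ be real. Let $a:\mathbb R^d\to(0,\infty)$ be smooth and even, with
$$
a(\omega)\ge c(1+|\omega|)^s,\qquad |\partial^\alpha a(\omega)|\le C_\alpha(1+|\omega|)^{s-|\alpha|}\quad\text{for all }\alpha .
$$
Set $k(x,y)=\sum_{\omega\in2\pi\mathbb Z^d}a(\omega)^{-2}e^{i\omega\cdot(x-y)}$. The choice $a(\omega)^2=(\kappa^2+|\omega|^2)^s$ gives the periodic Matérn kernels. The Bernoulli-polynomial kernels of [2] are included too, since adding a constant to $k$ changes neither the algorithm nor its MMD.

**Example 2 (Sobolev kernels on a convex body).** Let $s>d/2$ be an integer. Let $\mathcal H=H^s(X)$ with
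$$
\langle f,h\rangle=\sum_{|\alpha|\le s}c_\alpha\int_X\partial^\alpha f\,\partial^\alpha h\,dx ,
$$
where all $c_\alpha\ge0$, and $c_\alpha>0$ when $|\alpha|\in\{0,s\}$.

**Assumption 1.** The pair $(X,k)$ is as in Example 1 or Example 2.

**Assumption 2.** The target is doubling: $p(B(x,2r))\le C_p\,p(B(x,r))$ for all $x\in X$ and $r>0$.

We call $p$ *regular* if it has a density bounded above and below by positive constants. Regular targets are doubling. So are Beta distributions on an interval, and the squared trigonometric polynomials on the circle used as densities in [2].

The quadrature problem is dual to the semi-infinite program
$$
\max_{w\in\mathcal H,\ \ell\in\mathbb R}\ 2\Big(\int w\,dp-\ell\Big)-\|w\|_{\mathcal H}^2
\qquad\text{s.t.}\quad w(x)\le\ell\quad\forall x\in X. \tag{Q}
$$
Nodes are indices of constraints, and weights are normalized Lagrange multipliers.

## 4 Algorithms

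### 4.1 Fully Corrective Herding

**Algorithm 1.** Choose any $x_1\in X$. At step $n=1,2,\dots$:

1. Let $q_n$ minimize $\mathrm{MMD}(p,q)$ over probability measures $q$ on $\{x_1,\dots,x_n\}$.
2. Set $w_n=\mu_p-\mu_{q_n}$, $\ \ell_n=\int w_n\,dq_n$ and $f_n=w_n-\ell_n$.
3. Choose $x_{n+1}$ to maximize $f_n$, exactly or approximately.

We call $f_n$ the *violation function* and write
$$
e_n=\mathrm{MMD}(p,q_n)^2,\qquad g_n=\max_Xf_n .
$$
The next lemma shows that Algorithm 1 is the exchange method for (Q).

**Lemma 1.** We have $f_n(x_i)\le0$ for $i\le n$, with equality on the support of $q_n$. Moreover,
$$
e_{n+1}\le e_n=\int f_n\,dp\le g_n .
$$
The pair $(w_n,\ell_n)$ solves the relaxation of (Q) that keeps only the constraints at $x_1,\dots,x_n$.

*Proof.* See Appendix A.

### 4.2 The Inner Maximization

For $\gamma\in(0,1]$, call step $n$ *$\gamma$-accurate* if $f_n(x_{n+1})\ge\gamma g_n$. Exact maximization corresponds to $\gamma=1$.

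Let $\sigma$ be the average of $p$ and the uniform distribution on $X$. By *random search* we mean drawing $m_n$ fresh independent points from $\sigma$ and taking the one with the largest $f_n$. A step then consists of one convex quadratic program in $n$ variables, $m_n$ evaluations of $\mu_p$, and $O(nm_n)$ evaluations of $k$.

## 5 Theoretical Analysis

The symbols $\lesssim,\gtrsim,\asymp$ and the letters $c,C$ refer to positive constants. They depend only on $X$, $k$, $\gamma$ and the constants in the assumption made on $p$. In every setting below, $p$ has full support and $\mathcal H$ is dense in $C(X)$, so $e_n>0$.

### 5.1 Theoretical Analysis for Sobolev Kernels

#### 5.1.1 Preliminaries

Put
$$
\beta=2s-d>0,\qquad \Phi(x,r)=r^\beta\,p(B(x,r)).
$$
For regular targets, $\Phi(x,r)\asymp r^{2s}$ when $r\le\operatorname{diam}X$. The following lemma takes the place of the Lipschitz assumption in [22].

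**Lemma 2.** Under Assumptions 1 and 2, the following hold for every $n$, however the nodes were chosen.

1. *(Maximum principle.)* $\|f_n\|_\infty\lesssim g_n$.
2. *(Separation.)* If $|f_n(x)-f_n(y)|\ge\gamma g_n$, then $\Phi(x,|x-y|)\gtrsim g_n$.

*Proof.* See Appendix B.

#### 5.1.2 Iteration Complexity

**Theorem 1.** Suppose Assumptions 1 and 2 hold and every step is $\gamma$-accurate. Then
$$
\mathrm{MMD}(p,q_n)\le Cn^{-s/d}\qquad\text{for all }n\ge1 .
$$
Equivalently, $O(\epsilon^{-d/s})$ iterations suffice for accuracy $\epsilon$.

*Proof.* See Appendix B.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. There are constants $C_0,C$ such that the following is true for every $\delta\in(0,1)$. If random search uses $m_n\ge C_0\,n\log(2n^2/\delta)$ candidates, then with probability at least $1-\delta$,
$$
\mathrm{MMD}(p,q_n)\le Cn^{-s/d}\qquad\text{for all }n\ge1 .
$$

*Proof.* See Appendix B.

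The proofs rest on complementary slackness. Since $f_n$ vanishes on the support of $q_n$, every smooth weight $\psi$ satisfies
$$
\langle w_n,\psi f_n\rangle=\int\psi f_n\,dp .
$$
Up to a controlled error, the left side is a nonnegative local energy. A deep negative well of $f_n$ would make the right side too negative, which proves the maximum principle. The same identity then bounds the local energy, and hence the oscillation of $f_n$, in terms of $g_n$.

Consequently each node is surrounded by a ball of $\sigma$-measure at least $c\,e_n^{d/(2s)}$, and these balls are disjoint. Counting them gives $e_n\lesssim n^{-2s/d}$.

**Remark 1.** The proof uses no lower bound on the weights. Any number of nonnegativity constraints may be active, and the active set may change arbitrarily between steps.

#### 5.1.3 Optimality and Geometry of the Nodes

Let $h_n=\max_{x\in X}\min_{i\le n}|x-x_i|$ be the fill distance.

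**Theorem 3.** Suppose Assumption 1 holds and $p$ is regular. Every rule with $n$ nodes and real weights has MMD at least $cn^{-s/d}$. If every step of Algorithm 1 is $\gamma$-accurate, then for all $n\ge2$,
$$
e_n\asymp g_n\asymp n^{-2s/d},\qquad
h_n\asymp\min_{i<j\le n}|x_i-x_j|\asymp n^{-1/d},\qquad
\max_iq_n(\{x_i\})\lesssim\frac1n .
$$

*Proof.* See Appendix B.

**Remark 2.** The lower bound in the first assertion is classical [3], and we include its short proof. The relation $g_n\asymp e_n$ shows that the usual Frank–Wolfe stopping certificate is tight up to a constant at every step.

### 5.2 Theoretical Analysis for Other Kernels

Lemma 2 uses the locality of the inner product, which need not survive a change to an equivalent norm. Norm equivalence alone still gives an exponent halfway between $1/2$ and $s/d$.

**Theorem 4.** Let $X$ be a convex body and let $s>d/2$ be real. Suppose $\mathcal H$ is the space of restrictions to $X$ of functions in $H^s(\mathbb R^d)$, with an equivalent norm. This includes the Euclidean Matérn kernels. If $p$ is regular and every step is $\gamma$-accurate, then
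$$
\mathrm{MMD}(p,q_n)\le Cn^{-\frac{s}{2d}-\frac14}.
$$

*Proof.* See Appendix C.

**Theorem 5.** Let $X$ be a convex body and let $k(x,y)=\exp(-|x-y|^2/(2b^2))$. If $p$ is regular and every step is $\gamma$-accurate, then
$$
\mathrm{MMD}(p,q_n)\le C\exp\big(-c\,n^{1/(2d(d+1))}\big).
$$

*Proof.* See Appendix C.

## 6 Conclusion

Fully corrective herding attains the optimal Sobolev quadrature rate for the kernels of Examples 1 and 2, even with approximate or randomized maximization. Its nodes form a packing at a radius determined by the current error. The sharp rates for restricted Euclidean Matérn kernels and for the Gaussian kernel remain open, as does the dependence of our constants on the dimension.

## References

[1] R. Adams and J. Fournier. *Sobolev Spaces*, 2nd edition. Academic Press, 2003.

[2] F. Bach, S. Lacoste-Julien and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

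[3] N. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.

[4] L. Brandolini, C. Choirat, L. Colzani, G. Gigante, R. Seri and G. Travaglini. Quadrature rules and distribution of points on manifolds. *Ann. Sc. Norm. Super. Pisa*, 2014.

[5] F.-X. Briol, C. Oates, M. Girolami and M. Osborne. Frank–Wolfe Bayesian quadrature: probabilistic integration with theoretical guarantees. *NeurIPS*, 2015.

[6] Y. Chen, M. Welling and A. Smola. Super-samples from kernel herding. *UAI*, 2010.

[7] K. B. Denktaş. Logarithmic growth of Bernoulli energy for greedy sequences on the circle. arXiv:2612.03754, 2026.

[8] A. Eftekhari and A. Thompson. Sparse inverse problems over measures: equivalence of the conditional gradient and exchange methods. *SIAM J. Optim.*, 2019.

[9] T. Hangelbroek, F. Narcowich and J. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.*, 2010.

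[10] S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

[11] S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

[12] H. Hu. A one-phase algorithm for semi-infinite linear programming. *Math. Programming*, 1990.

[13] F. Huszár and D. Duvenaud. Optimally-weighted herding is Bayesian quadrature. *UAI*, 2012.

[14] S. Lacoste-Julien, F. Lindsten and F. Bach. Sequential kernel herding: Frank–Wolfe optimization for particle filtering. *AISTATS*, 2015.

[15] H. Mhaskar, F. Narcowich and J. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.*, 2001.

[16] L. Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. *Stat. Comput.*, 2023.

[17] J. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inf. Theory*, 2022.

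[18] K. Tsuji and K. Tanaka. Sparse solutions of the kernel herding algorithm by improved gradient approximation. arXiv:2105.07900, 2021.

[19] K. Tsuji, K. Tanaka and S. Pokutta. Pairwise conditional gradients without swap steps and sparser kernel herding. *ICML*, 2022.

[20] T. Wenzel, G. Santin and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms. *Constr. Approx.*, 2023.

[21] D. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory*, 1974.

[22] L. Zhang, Y. Peng, W. Yang and Z. Zhang. Semi-infinitely constrained Markov decision processes and efficient reinforcement learning. arXiv:2305.00254, 2023.

[23] Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488, 2026.

## Appendix A. Omitted Proofs in Section 4

**Proof of Lemma 1.** The derivative of the squared MMD at $q_n$ in the feasible direction $\delta_{x_i}-q_n$ is $-2f_n(x_i)$. Optimality gives $f_n(x_i)\le0$. Since $\int f_n\,dq_n=0$, equality holds wherever the weight is positive.

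Next, $\int f_n\,dp=\int w_n\,d(p-q_n)=e_n$, so $e_n\le g_n$. The feasible sets increase with $n$, so $e_{n+1}\le e_n$.

If $(w,\ell)$ is feasible for the relaxation, then $\ell\ge\int w\,dq_n$. Its objective is therefore at most $2\langle w,w_n\rangle-\|w\|_{\mathcal H}^2\le e_n$. The feasible pair $(w_n,\ell_n)$ attains this value. ∎

## Appendix B. Omitted Proofs in Section 5.1

For $r\le\max(1,\operatorname{diam}X)$, every $B(x,r)$ contains a Euclidean ball of radius $cr$. On a convex body, this follows by contracting $X$ towards $x$. In particular,
$$
\Phi(x,r)\lesssim\sigma(B(x,r))^{\beta/d+1}=\sigma(B(x,r))^{2s/d}. \tag{1}
$$
Doubling gives $\Phi(x,2r)\lesssim\Phi(x,r)$ and $\Phi(x,1)\gtrsim1$.

Fix $0<\tau<\min(1,\beta/2)$ and $N>\max(d,\log_2C_p)$. Fix a smooth radial $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For $z\in X$ and $0<R\le1$, put
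$$
\chi_{z,R}(x)=\chi(4(x-z)/R),\qquad \Psi(x)=(1+|x-z|/R)^{-N}.
$$
Summing over dyadic annuli gives
$$
\int\Psi\,dx\lesssim R^d,\qquad \int\Psi\,dp\lesssim p(B(z,R)). \tag{2}
$$

The next lemma is a statement about the function space alone. It is proved in Appendix D.

**Lemma 3 (Localization).** Suppose Assumption 1 holds. For every $z\in X$ and $0<R\le1$ there is a smooth weight $\psi\asymp\Psi$ with the following property. Let $f\in\mathcal H$, $M=\|f\|_\infty$ and $w=f+\ell$, where $\ell$ is a constant with $|\ell|\le M$. Then there is a number $E\ge0$ such that
$$
cE\le R^\beta\langle w,\psi f\rangle+CM^2, \tag{3}
$$
$$
|f(y)-f(z)|\lesssim(|y-z|/R)^\tau\sqrt E\qquad\text{for }y\in B(z,R), \tag{4}
$$
$$
R^\beta|\langle w,\chi_{z,R}\rangle|\lesssim\sqrt E. \tag{5}
$$

**Proof of Lemma 2.** Drop the index $n$ and put $M=\|f\|_\infty>0$.

In both examples, $1\in\mathcal H$ and $\langle h,1\rangle$ is a fixed positive multiple of $\int h\,dx$. Since $\langle w,1\rangle=\int1\,d(p-q)=0$, the function $w=f+\ell$ has mean zero. Thus $|\ell|\le M$, and Lemma 3 applies. Boundedness of the kernel also gives
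$$
g\le M\le2\|w\|_\infty\lesssim\sqrt e,\qquad\text{so}\qquad g\lesssim1\quad\text{and}\quad M^2\lesssim g. \tag{6}
$$

By Lemma 1, $\psi f$ vanishes on the support of $q$. Since $f\le2g-|f|$,
$$
\langle w,\psi f\rangle=\int\psi f\,d(p-q)=\int\psi f\,dp\le2g\int\psi\,dp-\int\psi|f|\,dp .
$$
Combine this with (2) and (3). For every $z$ and every $R\le1$, we get
$$
E+R^\beta\int_{B(z,R)}|f|\,dp\ \lesssim\ g\,\Phi(z,R)+M^2. \tag{7}
$$

*Maximum principle.* Choose $z$ with $|f(z)|=M$. Let $\Lambda$ be a large constant, to be fixed below. The implied constants in this part do not depend on $\Lambda$.

If $\Phi(z,1)<\Lambda M$, then $M\gtrsim1/\Lambda$, and (6) gives $M\lesssim\Lambda g$.

Otherwise, let $R$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $\Phi(z,R)\ge\Lambda M$. It exists because $\Phi(z,r)\le r^\beta\to0$. By doubling, $\Phi(z,R)\asymp\Lambda M$.

Suppose that $g\le M/\Lambda$. Then the right side of (7) is $O(M^2)$, so $E\lesssim M^2$. By (4), $|f|\ge M/2$ on $B(z,cR)$ for some $c\in(0,1)$ independent of $\Lambda$. Using (7) and doubling once more,
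$$
M^2\gtrsim R^\beta\int_{B(z,cR)}|f|\,dp\gtrsim M\,\Phi(z,R)\ge\Lambda M^2 .
$$
Fix $\Lambda$ large enough to make this impossible. Then $M<\Lambda g$. In both cases $M\lesssim g$.

*Separation.* Put $r=|x-y|$, and let $\theta\in(0,1)$ be a small constant. If $r>\theta$, then $\Phi(x,r)\gtrsim1\gtrsim g$, with a constant depending on $\theta$.

Otherwise apply (4) and (7) with $z=x$ and $R=r/\theta$. By the maximum principle,
$$
\gamma g\le C\theta^\tau\big(\sqrt{g\,\Phi(x,R)}+g\big),
$$
where $C$ does not depend on $\theta$. Fix $\theta$ so that $C\theta^\tau\le\gamma/2$. Then $g\le\Phi(x,R)\lesssim\Phi(x,r)$. ∎

**Lemma 4 (Packing).** Suppose Assumptions 1 and 2 hold. If $J$ is a finite set of at least two $\gamma$-accurate steps, then $\min_{t\in J}g_t\lesssim|J|^{-2s/d}$.

**Proof.** Put $\epsilon=\min_{t\in J}g_t$ and $y_t=x_{t+1}$. For $t<u$ in $J$, we have $f_u(y_t)\le0$ and $f_u(y_u)\ge\gamma g_u$. Thus $r=|y_t-y_u|$ is positive, and Lemma 2 gives $\Phi(y_u,r)\gtrsim\epsilon$. Since $B(y_u,r)\subset B(y_t,2r)$, doubling also gives $\Phi(y_t,r)\gtrsim\epsilon$.

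Let $r_t$ be the distance from $y_t$ to the nearest other point $y_u$ with $u\in J$. The balls $B(y_t,r_t/3)$ are pairwise disjoint, and $\Phi(y_t,r_t/3)\gtrsim\epsilon$. By (1), each has $\sigma$-measure at least $c\epsilon^{d/(2s)}$. Their measures sum to at most one. ∎

**Proof of Theorem 1.** For $n\ge2$, take $J=\{1,\dots,n\}$. Lemmas 1 and 4 give $e_n\le\min_{t\le n}g_t\lesssim n^{-2s/d}$. The case $n=1$ holds because $k$ is bounded. ∎

**Proof of Theorem 2.** Condition on the history before the search at step $t$, and suppose $g_t\ge t^{-2s/d}$. Let $x^*$ maximize $f_t$. Let $r>0$ be its distance to the nonempty closed set $\{f_t\le g_t/2\}$.

Lemma 2 with $\gamma=1/2$ gives $\Phi(x^*,r)\gtrsim g_t$. By doubling and (1), $\sigma(B(x^*,r/2))\ge c/t$. A candidate in this ball makes the step $\frac12$-accurate. For $C_0\ge1/c$, the probability that all candidates miss it is at most $e^{-cm_t/t}\le\delta/(2t^2)$.

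By a union bound, with probability at least $1-\delta$, every step $t$ is $\frac12$-accurate or satisfies $g_t<t^{-2s/d}$. On this event, fix $n\ge2$ and let $J=\{t:n/2\le t\le n\}$. If some $t\in J$ has $g_t<t^{-2s/d}$, then $e_n\le g_t\lesssim n^{-2s/d}$. Otherwise Lemma 4 applies to $J$ and gives the same bound. ∎

**Proof of Theorem 3.** *Lower bound.* Place $2n$ disjoint Euclidean balls of radius $r\asymp n^{-1/d}$ in $X$, with $r\le1/4$. At least $n$ of them contain no node of the given rule. Let $h$ be the sum of the bumps $\chi_{z,r}$ over the centers of these empty balls.

The rule integrates $h$ to zero, while $\int h\,dp\gtrsim1$. Also $\|h\|_{H^m}\lesssim r^{-m}$ for each fixed integer $m\ge0$. Interpolation gives $\|h\|_{\mathcal H}\lesssim r^{-s}$, so the MMD is at least $cr^s$.

*Separation.* The lower bound gives $g_t\ge e_t\gtrsim t^{-2s/d}$. By Lemma 2, $|x_{t+1}-x_i|\gtrsim t^{-1/d}$ for all $i\le t$.

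*Fill distance and weights.* By (7) and the maximum principle, $E\lesssim g_tR^{2s}+g_t^2$ at step $t$. Hence (5) gives, for all $z$ and all $R\le1$,
$$
\Big|\int\chi_{z,R}\,d(p-q_t)\Big|\lesssim R^d\Big(\frac{\sqrt{g_t}}{R^s}+\frac{g_t}{R^{2s}}\Big).
$$
Take $R=C_1g_t^{1/(2s)}$ with $C_1$ large. If $R\le1$, then $\int\chi_{z,R}\,dq_t\asymp R^d$ for every $z$. It follows that
$$
h_t\lesssim g_t^{1/(2s)},\qquad \max_iq_t(\{x_i\})\lesssim g_t^{d/(2s)}. \tag{8}
$$
If $R>1$, then $g_t\gtrsim1$ and (8) is immediate.

Lemma 4 provides $t\le n$ with $g_t\lesssim n^{-2s/d}$. Therefore $h_n\le h_t\lesssim n^{-1/d}$. Applying Lemma 2 to a maximizer of $f_n$ and its nearest node gives $g_n\lesssim h_n^{2s}\lesssim n^{-2s/d}$. The bound on the weights now follows from (8).

The remaining inequalities, $h_n\gtrsim n^{-1/d}$ and $\min_{i<j\le n}|x_i-x_j|\lesssim n^{-1/d}$, hold for any $n$ points by comparison of volumes. ∎

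## Appendix C. Omitted Proofs in Section 5.2

**Proof of Theorem 4.** Write $e=e_n$, $q=q_n$, $x=x_{n+1}$ and $\vartheta=2d/(2s+d)$. We show that
$$
e_{n+1}\le e-c\,e^{1+\vartheta}. \tag{9}
$$
This implies $e_{n+1}^{-\vartheta}\ge e_n^{-\vartheta}+c\vartheta$. Hence $e_n\lesssim n^{-1/\vartheta}$, which is the claim.

Let $r=\Lambda e^{1/(2s+d)}$, with $\Lambda$ a large constant. If $r>1$, then $e\asymp1$. A step of length $ce$ from $q$ towards $\delta_x$ decreases the squared error by at least $c'e^2$, which gives (9).

Now suppose $r\le1$. Put $m=\lfloor s\rfloor$ and $\zeta=\chi_{x,r}$. For a polynomial $P$ of degree at most $m$, let $|P|_r$ be its supremum norm on the Euclidean ball of radius $r$ about $x$. Scaling and equivalence of norms on polynomials give
$$
\int\zeta P^2\,dp\asymp r^d|P|_r^2,\qquad \|\zeta P^2\|_{\mathcal H}\lesssim r^{d/2-s}|P|_r^2 .
$$
Replacing $p$ by $q$ changes the integral by at most
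$$
C\sqrt e\,r^{d/2-s}|P|_r^2=C\Lambda^{-s-d/2}r^d|P|_r^2 .
$$
For large $\Lambda$, we therefore have $\int\zeta P^2\,dq\asymp r^d|P|_r^2$.

By the Riesz representation theorem, there is a polynomial $Q$ of degree at most $m$ with $\int\zeta QP\,dq=P(x)$ for all such $P$. Taking $P=Q$ shows that $|Q|_r\lesssim r^{-d}$.

The signed measure $\nu=\delta_x-\zeta Q\,q$ is supported in $B(x,r)$ and has total variation $O(1)$. It annihilates polynomials of degree at most $m$. Hence $|\widehat\nu(\omega)|\lesssim\min\{1,(r|\omega|)^{m+1}\}$, and
$$
\|\mu_\nu\|_{\mathcal H}^2\lesssim\int_{\mathbb R^d}|\widehat\nu(\omega)|^2|\omega|^{-2s}\,d\omega\lesssim r^{2s-d}.
$$

For $0\le t\le cr^d$, the measure $q+t\nu$ is a probability measure on $\{x_1,\dots,x_{n+1}\}$. Lemma 1 gives $\int w_n\,d\nu=f_n(x)\ge\gamma e$. Therefore
$$
e_{n+1}\le e-2\gamma te+Ct^2r^{2s-d}.
$$
Choose $t=c'e\,r^{d-2s}$ with $c'$ small. This is a small multiple of $r^{2d}\le r^d$, so it is admissible. It gives (9). ∎

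**Proof of Theorem 5.** We use Markov's inequality on a convex body [21]: every polynomial $P$ of degree at most $m$ satisfies
$$
\|\nabla P\|_{L^\infty(X)}\le C_Xm^2\|P\|_{L^\infty(X)}.
$$
It implies that $|P|\ge\|P\|_\infty/2$ on some ball $B(z,cm^{-2})$. Thus $\|P\|_\infty\lesssim m^{2d}\|P\|_{L^1(X)}$, and
$$
\|\nabla P\|_\infty\lesssim m^{2d+2}\|P\|_{L^1(X)}. \tag{10}
$$

By the reproducing property, the $j$th derivative of $w_t$ in any unit direction has absolute value at most
$$
\sqrt{e_t}\,b^{-j}\sqrt{(2j-1)!!}\ \le\ \sqrt{e_t}\,(\sqrt2/b)^j\sqrt{j!}.
$$
So the Taylor polynomial $P$ of $f_t$ of degree $m$, taken at any point of $X$, satisfies $\|f_t-P\|_\infty\le C2^{-m}\sqrt{e_t}$. Choose $m\asymp\log(2+1/e_t)$ so that this is at most $\gamma e_t/4\le\gamma g_t/4$.

Since $\int f_t\,dp\ge0$, we have $\int|f_t|\,dp\le2g_t$. Hence $\|P\|_{L^1(X)}\lesssim g_t$. On the other hand, $P(x_{t+1})-P(x_i)\ge\gamma g_t/2$ for $i\le t$. By (10), $|x_{t+1}-x_i|\gtrsim m^{-2d-2}$.

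As $e_t$ is nonincreasing, the points $x_1,\dots,x_n$ are separated by $c\,[\log(2+1/e_n)]^{-2d-2}$. Packing gives $n\lesssim[\log(2+1/e_n)]^{2d(d+1)}$. Together with $e_n\lesssim1$, this proves the theorem. ∎

## Appendix D. Proof of the Localization Lemma

In both examples, $|\langle\ell,\psi f\rangle|\lesssim M^2R^d$ by (2). It therefore suffices to prove (3) with $f$ in place of $w$.

### D.1 Convex Bodies

We use the Sobolev embedding and interpolation inequalities [1, Theorems 4.12 and 5.2]. Let $U$ be a convex set of diameter at most $2$ that contains a ball of radius $c$. For integers $0\le j<s$ and every $\epsilon>0$,
$$
\|h\|_{C^\tau(U)}\lesssim\|h\|_{H^s(U)},\qquad
\int_U|\nabla^jh|^2\le\epsilon\int_U|\nabla^sh|^2+C_\epsilon\int_Uh^2 . \tag{11}
$$
Such sets satisfy uniform cone and Lipschitz conditions, so the constants are uniform in $U$. After rescaling by $1/R$, these inequalities apply to every $B(y,R)$.

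Take $\psi(x)=(1+|x-z|^2/R^2)^{-N/2}$, so that $|\partial^\alpha\psi|\lesssim R^{-|\alpha|}\psi$. Put
$$
I_j=R^{2j-d}\int_X\psi|\nabla^jf|^2,\qquad E=I_s+M^2 .
$$
By (2), $I_0\lesssim M^2$.

Apply the second inequality of (11) on $B(y,R)$, multiply by $\psi(y)$, and integrate over $y\in X$. The weight is comparable to $\psi(y)$ on that ball, and every such ball has volume $\asymp R^d$. After renaming $\epsilon$, we obtain
$$
I_j\le\epsilon I_s+C_\epsilon M^2\qquad(j<s). \tag{12}
$$

The Leibniz rule, the Cauchy–Schwarz inequality and $R\le1$ give
$$
R^\beta\langle f,\psi f\rangle\ge cI_s-C\sum_{0\le j<i\le s}\sqrt{I_iI_j}.
$$
By (12) with $\epsilon$ small and Young's inequality, the right side is at least $cI_s/2-CM^2$. This proves (3).

Inequality (12) also gives $I_j\lesssim E$ for all $j\le s$. The first inequality of (11), applied on $B(z,R)$, now gives (4). Finally,
$$
R^\beta|\langle w,\chi_{z,R}\rangle|\lesssim\sum_{j\le s}R^{2s-2j}\sqrt{I_j}+R^{2s}M\lesssim\sqrt E,
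$$
which is (5).

### D.2 The Torus

We identify functions on $\mathbb T^d$ with periodic functions on $\mathbb R^d$. For a symbol $u$, write $u(D)$ for the corresponding Fourier multiplier. If $u$ is smooth and compactly supported, $u(D)$ acts by convolution over $\mathbb R^d$ with the inverse Fourier transform of $u$, which we call its kernel. The inner product is $\langle f,h\rangle=\int a(D)f\cdot a(D)h$.

*The weight.* Fix a Schwartz function $\eta\ge0$ with $\int\eta=1$ and Fourier transform supported in the unit ball. Set $\psi=R^{-d}\eta(\cdot/R)*\Psi$. This is a trigonometric polynomial with frequencies $|\omega|\le1/R$.

The ratio $\Psi(x-y)/\Psi(x)$ lies between $(1+|y|/R)^{-N}$ and $(1+|y|/R)^N$. Hence $\psi\asymp\Psi$ and $|\nabla\psi|\lesssim\psi/R$. With $\|h\|_\psi^2=\int\psi h^2$, it follows that
$$
\|h(\cdot-y)\|_\psi\lesssim(1+|y|/R)^{N}\|h\|_\psi,\qquad
|\psi(x-y)-\psi(x)|\lesssim\frac{|y|}R(1+|y|/R)^N\psi(x). \tag{13}
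$$

*Frequency decomposition.* Put $r_j=2^{-j}R$. For $j\ge1$, let $\varphi_j(\omega)=\chi(r_j\omega)-\chi(r_{j-1}\omega)$, which is supported in $2^{j-1}\le R|\omega|\le2^{j+1}$. Define
$$
a_+=a\cdot(1-\chi(R\,\cdot)),\qquad A=a_+(D),\qquad A_j=(a\varphi_j)(D),\qquad f^{[j]}=\varphi_j(D)f .
$$
Then $A=\sum_{j\ge1}A_j$, with convergence in $L^2$ on each element of $\mathcal H$. We take
$$
E=R^\beta\|Af\|_\psi^2+M^2 .
$$

The derivative bounds on $a$ and integration by parts show that, for every fixed $L$, the kernel of $(a^{\pm1}\varphi_j)(D)$ is bounded by
$$
C_L\,r_j^{\mp s-d}(1+|y|/r_j)^{-L}. \tag{14}
$$
Its gradient obeys the same bound with an extra factor $r_j^{-1}$. Fix $L>2N+d+1$.

For $j\ge2$ we have $a_+=a$ on the support of $\varphi_j$, so $f^{[j]}=(\varphi_j/a)(D)Af$. By (13), (14) and Minkowski's inequality,
$$
\|f^{[j]}\|_\psi\lesssim r_j^s\|Af\|_\psi\qquad(j\ge2). \tag{15}
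$$

*Proof of (3).* Write $[A,\psi]h=A(\psi h)-\psi Ah$. If $K_j$ is the kernel of $A_j$, then
$$
[A_j,\psi]h(x)=\int K_j(y)\big(\psi(x-y)-\psi(x)\big)h(x-y)\,dy .
$$
Thus (13) and (14) give
$$
\|\psi^{-1}[A_j,\psi]h\|_\psi\lesssim2^{-j}r_j^{-s}\|h\|_\psi . \tag{16}
$$

Multiplication by $\psi$ shifts frequencies by at most $1/R$. For $j\ge4$ we therefore have $[A_j,\psi]f=\sum_{|i-j|\le2}[A_j,\psi]f^{[i]}$.

Let $J\ge4$ be an integer. For $j>J$, combine (15) and (16). For $j\le J$, use (16) and $\|f\|_\psi\lesssim R^{d/2}M$. Summing over $j$ gives
$$
\|\psi^{-1}[A,\psi]f\|_\psi\le C2^{-J}\|Af\|_\psi+C_JR^{-\beta/2}M .
$$
Fix $J$ with $C2^{-J}\le1/4$. By the Cauchy–Schwarz and Young inequalities,
$$
\int Af\cdot A(\psi f)=\|Af\|_\psi^2+\int Af\cdot[A,\psi]f\ \ge\ \tfrac12\|Af\|_\psi^2-CR^{-\beta}M^2 . \tag{17}
$$

It remains to treat the low frequencies. The symbol $a^2-a_+^2$ is supported in $|\omega|\le2/R$. Its derivatives of order $\alpha$ are $O((1+|\omega|)^{2s-|\alpha|})$, uniformly in $R$. Split it smoothly into dyadic pieces on which $1+|\omega|\asymp2^i$. The kernel of the $i$th piece has $L^1$ norm $O(2^{2si})$, so the whole kernel has $L^1$ norm $O(R^{-2s})$. Hence
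$$
\Big|\langle f,\psi f\rangle-\int Af\cdot A(\psi f)\Big|
=\Big|\int(a^2-a_+^2)(D)f\cdot\psi f\Big|\lesssim R^{-2s}M^2R^d=R^{-\beta}M^2 .
$$
Together with (17), this proves (3).

*Proof of (4).* Write $f=\chi(r_1D)f+\sum_{j\ge2}f^{[j]}$. The series converges uniformly because $s>d/2$. The first term has gradient $O(M/R)$.

For $x\in B(z,R)$, the periodization of $y\mapsto(1+|x-y|/r_j)^{-L}$ is $O(\psi(y))$. So (14) and the Cauchy–Schwarz inequality give
$$
|f^{[j]}(x)|+r_j|\nabla f^{[j]}(x)|\lesssim r_j^{s-d/2}\|Af\|_\psi\le2^{-j\beta/2}\sqrt E\qquad(j\ge2).
$$
Let $y\in B(z,R)$ and $u=|y-z|/R$. Since $\min(1,2^ju)\le(2^ju)^\tau$ and $\tau<\beta/2$,
$$
|f(y)-f(z)|\lesssim Mu+\sqrt E\sum_{j\ge2}2^{-j\beta/2}\min(1,2^ju)\lesssim u^\tau\sqrt E .
$$

*Proof of (5).* Split $a^2=a^2\chi(R\,\cdot)+\sum_{j\ge1}a^2\varphi_j$. As above, the kernel of the first piece has $L^1$ norm $O(R^{-2s})$.

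Fix an integer $m>s$. The kernel of $a^2\varphi_j|\omega|^{-2m}$ has $L^1$ norm $O(r_j^{2m-2s})$. Also $\|\chi_{z,R}\|_1\lesssim R^d$ and $\|\Delta^m\chi_{z,R}\|_1\lesssim R^{d-2m}$. Summing over the pieces gives $\|a^2(D)\chi_{z,R}\|_1\lesssim R^{-\beta}$. Since $\|w\|_\infty\le2M$,
$$
R^\beta|\langle w,\chi_{z,R}\rangle|\lesssim M\le\sqrt E . \qquad ∎
$$
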